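# Closing the Infinite-Horizon Gap: Optimal Stationary Tails for Risk-Sensitive Control with General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that combines a static risk measure with a general discount function needs a time-dependent policy, and over an infinite horizon it may seem to need infinitely many decision rules. Moghimi, Coache and Ku make the discount function exponential after a planning horizon $T$ and switch there to a risk-neutral policy. For entropic risk, they bound the loss by a constant times $D_T^2$, where $D_T$ is the remaining discount mass. We show that, in a finite Markov decision process, a suitable stationary tail makes the loss **exactly zero** for all large $T$, with no change to the discount function. This holds for all summable discount functions built from algebraic operations, exponentials and logarithms. In weakly communicating models it also holds without summability, and therefore for classical hyperbolic discounting. For smooth optimized certainty equivalents we obtain loss $o(D_T^2)$, and for arbitrary finite-valued utilities, including CVaR and Mean-CVaR, we obtain $o(D_T)$. The risk-neutral tail attains none of these guarantees in general. Our main tool is a non-oscillation result for linear recursions.

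## 1 Introduction

In reinforcement learning, a discount function $d_t$ describes how an agent values delay, and a risk measure describes how it values uncertainty. Moghimi, Coache and Ku (2026), henceforth MCK, showed that backward induction accommodates both when the horizon is finite. An infinite horizon offers no final step from which to start the induction. Under hyperbolic discounting, the ratio $d_{t+1}/d_t$ also tends to one, so the usual contraction argument is unavailable.

MCK handle this by making $d$ exponential from a planning horizon $T$ onward and using the optimal risk-neutral policy there. For entropic risk with coefficient $\beta>0$ and rewards of range $\Delta_R$, their Theorem 6.2 bounds the loss in the modified problem by

$$
\frac{\beta\Delta_R^2D_T^2}{8},\qquad D_T\doteq\sum_{j\ge T}d_j. \tag{1}
$$

The bound is positive at every horizon and concerns a modified discount function. Its expression is infinite for the classical hyperbolic discount $(1+kt)^{-1}$. MCK also explain why their proof does not cover Mean-CVaR.

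More is known for exponential discounting, where some entropic-optimal policy is stationary after finitely many steps (Jaquette, 1976; Bäuerle, Pitera and Stettner, 2026). The proof uses the fact that the problem at time $t$ is the original problem with risk coefficient $\beta\gamma^t$. Other discount functions lack this self-similarity. Appendix A discusses further related work.

This leaves a basic question: can an agent keep its true time and risk preferences, adopt one decision rule after finitely many steps, and lose nothing? We show that it can.

**Contributions.** First, we replace (1) by zero for all large $T$, for a class of discount functions that we call tame (Theorem 4.5). The class includes $(1+kt)^{-b}$ for every $b>0$. Summable discounts require no assumption on the chain structure, and non-summable ones require only weak communication.

Second, we show that neither tameness nor the communication assumption can be dropped (Proposition 4.6). In particular, it is not enough for $d$ to be a positive mixture of exponentials.

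Finally, we treat optimized certainty equivalents (Section 5). We extend (1) to smooth utilities, with $\beta$ replaced by the length of an interval containing the utility's and the tail's risk aversion. We then prove the rates $o(D_T^2)$ for smooth utilities and $o(D_T)$ for non-smooth ones.

## 2 Motivating Example

A three-state example shows why the tail must account for risk. In the initial state, the agent may *wait*, which pays $0$ and leaves the state unchanged, or *accept* an offer. Accepting pays $\varepsilon>0$, and a fair coin then sends the agent to one of two absorbing states, which pay $+1$ and $-1$ per step. A risk-neutral agent accepts immediately for every discount factor in $(0,1)$.

Take $d_t=(1+t)^{-3/2}$, so that $D_t\sim2t^{-1/2}$. For $\beta>0$, the entropic value of accepting at time $t$ is

$$
\alpha_t=\varepsilon d_t-\beta^{-1}\log\cosh(\beta D_{t+1}). \tag{2}
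$$

Since $D_{t+1}^2/d_t\to\infty$, we have $\alpha_t\sim-\beta D_t^2/2$. For small $\varepsilon$, every $\alpha_t$ is negative, so waiting forever is optimal and has value $0$. A policy with a risk-neutral tail accepts by time $T$. Its best possible value is $\max_{t\le T}\alpha_t\sim-\beta D_T^2/2$.

Now consider the Mean-CVaR criterion $\kappa\mathbb E+(1-\kappa)\operatorname{CVaR}_{1/2}$ with $0\le\kappa<1$. The CVaR term is at most the mean return given that the coin is unfavorable. A policy with acceptance time $\sigma$ therefore has value at most

$$
\mathbb E\big[\varepsilon d_\sigma-(1-\kappa)D_{\sigma+1};\ \sigma<\infty\big].
$$

For small $\varepsilon$, the integrand is at most $-\frac12(1-\kappa)D_{\sigma+1}$. Table 1 collects the resulting losses.

**Table 1.** Loss from switching at time $T$, measured with the true discount function.

| Criterion | Risk-neutral tail | Tail that waits |
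|---|---|---|
| Entropic | $(1+o(1))\,\beta D_T^2/2$ | $0$ |
| Mean-CVaR | at least $(1-\kappa)D_{T+1}/2$ | $0$ |

As $\Delta_R=2$, the first row asymptotically attains the expression in (1). The Mean-CVaR calculation also applies to $d_t=\gamma^t$, so the risk-neutral tail has no quadratic guarantee for that criterion.

In this example the entropic agent disagrees with the risk-neutral agent at every time. The convergence to risk-neutrality in MCK's Lemma 6.1 is proved on the scale $D_t$, which is too coarse to rank actions whose means differ by order $d_t$.

## 3 Risk-Sensitive Return Optimization

**Notation.** We write $\|\cdot\|$ for the maximum norm and $\operatorname{spr}$ for the spectral radius. A scalar added to a vector is added to each coordinate. A real sequence *has an eventual sign* if it is eventually positive, eventually negative, or eventually zero.

**Markov decision processes.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$. Given $(s,a)$, the reward and next state $(R,S')$ have a fixed joint law. Rewards lie in $[R_{\min},R_{\max}]$, and we set $\Delta_R=R_{\max}-R_{\min}$ and $\bar R=\max(|R_{\min}|,|R_{\max}|)$.

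Policies may be randomized and history-dependent. A *decision rule* is a map $u:\mathcal S\to\mathcal A$, with transition matrix $P^u$. A policy is *$T$-switching* if it selects a decision rule at time $T$ and follows it forever. The MDP is *weakly communicating* if each state that is recurrent under some decision rule is reachable from every state under some policy. This includes communicating and unichain models, and it permits periodicity.

**Entropic risk.** A discount function is positive and non-increasing, with $d_0=1$ and $d_t\to0$. We measure returns in time-zero units:

$$
G_{t,N}\doteq\sum_{j=t}^{N-1}d_jR_{j+1}.
$$

Let $\operatorname{Entr}_\beta(G)=-\beta^{-1}\log\mathbb E e^{-\beta G}$, with $\operatorname{Entr}_0=\mathbb E$. We write $V^\pi_{t,N}(s)$ for $\operatorname{Entr}_\beta(G_{t,N})$ when $\pi$ starts from $s$ at time $t$, and $V^*_{t,N}=\sup_\pi V^\pi_{t,N}$. For $\beta\ne0$, define

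$$
(\mathcal T^a_tv)(s)\doteq\operatorname{Entr}_\beta\big(d_tR+v(S')\mid s,a\big),\qquad
M^a_t(s,s')\doteq\mathbb E\big[e^{-\beta d_tR}\mathbf 1\{S'=s'\}\mid s,a\big].
$$

Then $e^{-\beta\mathcal T_t^av}=M_t^ae^{-\beta v}$ coordinatewise. The superscript $u$ means that action $u(s)$ is used in state $s$, and $\mathcal T^*_t=\max_a\mathcal T^a_t$. These operators are monotone and commute with adding constants, so they are non-expansive. Finite-horizon backward induction gives

$$
V^u_{t,N}=\mathcal T^u_t\cdots\mathcal T^u_{N-1}0,\qquad V^*_{t,N}=\mathcal T^*_t\cdots\mathcal T^*_{N-1}0.
$$

**Performance loss.** We define

$$
\mathcal L(\pi)\doteq\limsup_{N\to\infty}\|V^*_{0,N}-V^\pi_{0,N}\|.
$$

For summable $d$, this equals $\|V^*_{0,\infty}-V^\pi_{0,\infty}\|$, the quantity bounded by MCK. For non-summable $d$, values may diverge, but the definition still applies. The difference is not normalized, and the competing policy is allowed to know $N$.

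## 4 General Discounting in Infinite Horizon

### 4.1 Regularity of the Discount Function

A function is *definable* if its graph is first-order definable, with parameters, in $\mathbb R_{\mathrm{an},\exp}$. This is the ordered real field together with $\exp$ and the restrictions of real analytic functions to compact cubes. Definable functions are closed under arithmetic and composition, and they include logarithms and real powers. The structure is o-minimal: each definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries and Miller, 1994). Hence a definable function of one variable has constant sign near $+\infty$.

**Definition 4.1 (Tame Discount Function).** A discount function is *tame* if it agrees with a definable function at all large integers.

Exponential, quasi-hyperbolic and generalized hyperbolic discounts are tame. So are $e^{-kt^b}$ and finite mixtures of tame discounts. The class also contains the capped hyperbolic discount, the discount $\gamma^t/(1+kt)$ and the Cox–Ingersoll–Ross discount considered by MCK.

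### 4.2 Asymptotic Behavior of the Action Ordering

We need to show that comparisons between actions eventually stop changing. Action values involve infinite matrix products, so o-minimality does not apply to them directly. We work with a more flexible notion.

Identify sequences that agree for large $t$, and call the resulting classes *germs*. Following Boshernitzan (1984), a *discrete Hardy field* is here a field of germs that contains $\mathbb R$, is closed under the shifts $t\mapsto t\pm1$, and whose elements all have an eventual sign. Definable functions, restricted to the integers, form such a field $\mathbb H_0$.

**Definition 4.2 (Dominant Solution).** Let $\mathbb H$ be a discrete Hardy field and $p\ge1$ an integer. A sequence $X_t\in\mathbb R^n$ is a *dominant solution over $\mathbb H$ with step $p$* if:

- $X_t=A_tX_{t+p}$ for large $t$, where the entries of $A$ belong to $\mathbb H$;
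- $A_t\to A_\infty$, where $1$ is an algebraically simple eigenvalue of $A_\infty$ and all other eigenvalues have modulus below $1$;
- the first coordinate $X^1_t$ is eventually positive, $X^1_{t+1}/X^1_t\to1$, and $X_t/X^1_t$ converges.

Lemma 4.3 (proof in Appendix B) is our main tool. It leads to Lemma 4.4 (proof in Appendix C.2), which permits policy iteration on germs.

**Lemma 4.3 (Non-Oscillation).** *If $X$ is a dominant solution over $\mathbb H$, then some discrete Hardy field contains $\mathbb H$ and all coordinates of $X$.*

**Lemma 4.4 (Evaluation and Improvement).** *Let $\beta\ne0$ and let $d$ be tame. Assume that $d$ is summable or that the MDP is weakly communicating. Then there are a real sequence $\lambda$ and a nonempty set $\mathcal U$ of decision rules such that the following hold for every $u\in\mathcal U$.*

*(a) The limit $v^u_t\doteq\lim_N(V^u_{t,N}+\lambda_N)$ exists and is finite. It satisfies $v^u_t=\mathcal T^u_tv^u_{t+1}$ and $\|v^u_t-\lambda_t\|\to0$.*

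*(b) For each $(s,a)$, the advantage $(\mathcal T^a_tv^u_{t+1})(s)-v^u_t(s)$ has an eventual sign.*

*(c) If this advantage is eventually positive, the rule $u'$ obtained by changing $u(s)$ to $a$ belongs to $\mathcal U$. For large $t$, we have $v^{u'}_t\ge v^u_t$, with strict inequality at $s$.*

> **Algorithm 1: Backward Induction with a Risk-Sensitive Tail**
>
> 1. Start with any $u\in\mathcal U$.
> 2. While some $(s,a)$ has an eventually positive advantage, set $u(s)\leftarrow a$.
> 3. Call the final rule $u^*$. Let $T_0$ be a time from which all its advantages are non-positive.
> 4. Choose any $T\ge T_0$ and set $w_T=v^{u^*}_T$.
> 5. For $t=T-1,\dots,0$, set $w_t=\mathcal T^*_tw_{t+1}$ and let $\hat\pi_t$ be a maximizing rule.
> 6. **Output** $\hat\pi=(\hat\pi_0,\dots,\hat\pi_{T-1},u^*,u^*,\dots)$.

Our main result, proved in Appendix C.3, is that this policy loses nothing.

**Theorem 4.5 (Exact Optimality of a Stationary Tail).** *Consider a finite MDP with bounded rewards, a coefficient $\beta\ne0$ and a tame discount function $d$. Assume that $d$ is summable or that the MDP is weakly communicating. Then Algorithm 1 terminates. For every $T\ge T_0$, its output satisfies*

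$$
\lim_{N\to\infty}\|V^*_{t,N}-V^{\hat\pi}_{t,N}\|=0\qquad\text{for all }t\ge0.
$$

*In particular, $\mathcal L(\hat\pi)=0$. If $d$ is summable, then $V^{\hat\pi}_{t,\infty}=V^*_{t,\infty}$ for all $t$.*

The rule $u^*$ and the threshold $T_0$ depend on the MDP, on $\beta$ and on $d$. Algorithm 1 is an existence argument: it tests eventual signs, and we give no effective bound on $T_0$.

The next result (proof in Appendix C.4) explains the role of the assumptions.

**Proposition 4.6 (Limits of Exact Switching).** *Let $\beta>0$.*

*(a) For $d_t=(1+t)^{-1}$, there is a three-state MDP, not weakly communicating, in which every policy has positive loss.*

*(b) There are a finite MDP and a summable discount function $d_t=\int_0^1\gamma^tw(\gamma)\,d\gamma$, with $w\ge0$, for which every $T$-switching policy has positive loss, for every $T$.*

## 5 Extension to Optimized Certainty Equivalents

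In this section $d$ is summable. A *utility* is a concave, non-decreasing function $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(x)\le x$. Its optimized certainty equivalent (Ben-Tal and Teboulle, 2007) is

$$
\operatorname{OCE}_f(G)=\sup_c\{-c+\mathbb Ef(c+G)\}.
$$

Put $\bar G=\bar RD_0$. The concave function $f(x)-x$ is maximal at $0$, so the supremum is attained in $[-\bar G,\bar G]$ whenever $|G|\le\bar G$. Only the values of $f$ on $I=[-2\bar G,2\bar G]$ therefore matter. We call $f$ *smooth* if it is $C^2$ with $f'>0$ near $I$, and we write $a_f=-f''/f'$ for its absolute risk aversion.

For a fixed initial state, the cost of switching at time $T$ is

$$
\mathcal L_f(T)\doteq\sup_\pi\operatorname{OCE}_f(G^\pi_{0,\infty})-\sup_{\pi\ T\text{-switching}}\operatorname{OCE}_f(G^\pi_{0,\infty}).
$$

The second supremum is a finite-horizon problem in the state and the unscaled *stock* $x=c+G_{0,t}$. Its terminal value is

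$$
F_T(s,x)\doteq\max_u\mathbb E^u[f(x+G_{T,\infty})\mid S_T=s].
$$

We first extend (1). The proof is in Appendix D.1.

**Proposition 5.1 (Performance Bound for Smooth Utilities).** *Let $f$ be smooth. Suppose that the rule $u$ maximizes $\operatorname{Entr}_\theta(G_{T,\infty})$ among all policies, from every state. If $\theta$ and all values of $a_f$ on $I$ lie in $[\theta_-,\theta_+]$, then*

$$
\mathcal L_f(T)\le\frac{(\theta_+-\theta_-)\Delta_R^2D_T^2}{8},
$$

*and policies with tail $u$ suffice for this bound.*

With an exponential tail, the choice $\theta=\theta_-=0$ and $\theta_+=\beta$ recovers (1) and extends it to every smooth utility with $a_f\le\beta$. With any tame discount, Theorem 4.5 supplies the required rule for each $\theta\ne0$ and all large $T$. Selecting the rule according to the state and stock at time $T$ gives more (proof in Appendix D.3).

**Theorem 5.2 (Performance Bound for OCE Objectives).** *Let the MDP be finite and let $d$ be tame and summable. As $T\to\infty$:*

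*(a) $\mathcal L_f(T)=o(D_T^2)$ for every smooth utility;*

*(b) $\mathcal L_f(T)=o(D_T)$ for every utility, including those of CVaR and Mean-CVaR.*

By Table 1, both statements fail for the risk-neutral tail.

**Remark 5.3 (On the Role of the Stock).** For entropic risk, one tail is optimal for all initial stocks. If $a_f(c_1)\ne a_f(c_2)$, there is a finite MDP with $d_t=(1+t)^{-2}$ in which no rule is an optimal tail for both $\mathbb Ef(c_1+G_{0,\infty})$ and $\mathbb Ef(c_2+G_{0,\infty})$. See Appendix C.4.

## 6 Conclusion

Under a tame discount function, an entropic agent in a finite MDP can adopt a single decision rule after finitely many steps at no cost, provided the discount is summable or the model is weakly communicating. That rule may differ from every risk-neutral optimum. Risk-sensitive tails also improve the switching guarantees for general OCE objectives.

Our results are theoretical, and Theorems 4.5 and 5.2 concern large $T$ in a fixed MDP. Effective bounds on $T_0$ remain open. We have also not shown that the rates in Theorem 5.2 are the best possible.

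## A Related Work

**Risk-sensitive control.** The closest exact result is Jaquette's (1976) theorem for exponential discounting, for which Bäuerle, Pitera and Stettner (2026) give a detailed proof. We borrow their strategy of improving a rule until no one-step deviation is eventually profitable, an idea that goes back to Blackwell (1962). They obtain eventual signs from analyticity in the risk coefficient. Lemma 4.3 replaces that step.

Hau et al. (2023) proved an $O(\gamma^{2T})$ bound for a risk-neutral tail, which MCK extended to (1). Proposition 5.1 combines their Hoeffding-type estimate with Pratt's (1964) comparison of utilities. For dynamic programming with accumulated rewards, see Bäuerle and Rieder (2014).

**General discounting.** For risk-neutral objectives, Feinberg and Shwartz (1994) obtain eventually stationary optimal policies for finite sums of exponentials. Carmon and Shwartz (2009) extend this to certain infinite series. Stettner (2024) studies entropic control with non-summable discounts under uniform ergodicity. His criterion divides by $\sum_{t<N}d_t$, so it does not detect losses of smaller order than that sum.

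**Hardy fields.** Discrete Hardy fields are due to Boshernitzan (1984), and Ramayyan and Thandapani (1998) study second-order equations over them. Our proof for systems applies Arnoldi's (1951) reduction over such a field. The scalar extension in Lemma B.3 adapts the classical Rolle argument. Lemma D.2 uses standard reasoning about end components, in the spirit of de Alfaro (1997).

## B Proof of the Non-Oscillation Lemma

We use three elementary facts.

1. Each element of a discrete Hardy field $\mathbb H$ has a limit in $[-\infty,\infty]$, because it is comparable with every constant.
2. If $w\in\mathbb H$ is nonzero and bounded, then $\rho(w)\doteq\lim w_{t+p}/w_t$ lies in $[0,1]$.
3. If a shift-closed ring of germs contains $\mathbb R$ and all its elements have an eventual sign, its fraction field is a discrete Hardy field.

### B.1 Stable Recursions

**Lemma B.1.** *Let $B_t\to B$ be matrices and $b_t\to b$ vectors. Let $g_t$ be eventually nonzero scalars with $g_{t+p}/g_t\to\rho\ge0$. Suppose that $\theta>\rho$ and $\theta\operatorname{spr}(B)<1$. Then the series*

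$$
Y_t=\sum_{j\ge0}B_tB_{t+p}\cdots B_{t+(j-1)p}\,g_{t+jp}\,b_{t+jp}
$$

*converges, solves $Y_t=B_tY_{t+p}+g_tb_t$, and satisfies $Y_t/g_t\to(\mathrm{Id}-\rho B)^{-1}b$. Every solution that is $O(\theta^{t/p})$ eventually equals $Y$.*

*Proof.* Choose an operator norm and $\kappa<1/\theta$ such that, for large $t$, the norm of $B_t$ is at most $\kappa$ and $|g_{t+p}/g_t|\le\theta$. The $j$-th term divided by $g_t$ is $O((\kappa\theta)^j)$, uniformly in large $t$, and it tends to $\rho^jB^jb$. Dominated convergence gives the limit. Unrolling an $O(\theta^{t/p})$ solution $j$ times at a fixed large $t$ leaves a remainder $O((\kappa\theta)^j)$, which proves uniqueness. ∎

### B.2 Linear Forms in a Dominant Solution

**Lemma B.2.** *Let $X$ be a dominant solution over $\mathbb H$, and let $\phi=X^1$. For each row vector $\ell$ over $\mathbb H$, the germ $\ell X/\phi$ is either zero or asymptotically equivalent to a nonzero element of $\mathbb H$.*

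*Proof.* We may assume $\ell\ne0$.

**Step 1 – Reduction to Hessenberg Form.** The maximum norm of a vector over $\mathbb H$ belongs to $\mathbb H$, because $\mathbb H$ is ordered. Set $\Lambda^1=\ell/\|\ell\|$. Given pairwise orthogonal rows $\Lambda^1,\dots,\Lambda^i$ of norm one, subtract from $\Lambda^i_{t-p}A_{t-p}$ its orthogonal projection onto the span of $\Lambda^1_t,\dots,\Lambda^i_t$. If the remainder is the zero germ, stop. Otherwise, normalize it to obtain $\Lambda^{i+1}$.

The process stops with $r\le n$ rows, and all its coefficients are bounded elements of $\mathbb H$. The resulting $r\times n$ matrix $\Lambda$ satisfies

$$
\Lambda_tA_t=H_t\Lambda_{t+p}.
$$

Here $H$ is a bounded matrix over $\mathbb H$, with $H_{ij}=0$ for $j>i+1$ and $h_i\doteq H_{i,i+1}\ne0$ for $i<r$. Thus $Y\doteq\Lambda X$ satisfies $Y_t=H_tY_{t+p}$, and $\ell X=\|\ell\|Y^1$.

The rows of the limit $\Lambda_\infty$ are orthogonal and nonzero, so it has rank $r$. Since $\Lambda_\infty A_\infty=H_\infty\Lambda_\infty$, the matrix $H_\infty$ represents the map induced by $A_\infty$ on $\mathbb R^n/\ker\Lambda_\infty$. Its eigenvalues, with multiplicity, are therefore among those of $A_\infty$.

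**Step 2 – Locating the Eigenvalue One.** Let $x=\lim X_t/\phi_t$, so that $A_\infty x=x\ne0$. Put $z=\Lambda_\infty x=\lim Y_t/\phi_t$.

If $z=0$, the simple eigenvalue $1$ belongs to the invariant subspace $\ker\Lambda_\infty$, so $\operatorname{spr}(H_\infty)<1$. Also $Y=O(\phi)=O(\theta^{t/p})$ for every $\theta>1$. Lemma B.1 with $g_t=1$ and $b_t=0$ gives $Y=0$, and we are done.

Assume now that $z\ne0$. Let $H^{(i)}$ denote the leading $i\times i$ block of $H$, and give the empty block spectral radius zero. Call $i\in\{0,\dots,r-1\}$ *resolved* if there is a bounded nonzero $w\in\mathbb H$ such that

$$
Y^{i+1}\sim w\phi,\qquad Y^1,\dots,Y^i=O(w\phi),\qquad \rho(w)\operatorname{spr}(H^{(i)}_\infty)<1.
$$

Let $z_{i+1}$ be the first nonzero coordinate of $z$. If $i\ge1$, row $i$ of $z=H_\infty z$ gives $h_i(\infty)=0$. Then $H_\infty$ is block lower triangular, and its trailing block fixes $(z_{i+1},\dots,z_r)$. The eigenvalue $1$ is simple, so $\operatorname{spr}(H^{(i)}_\infty)<1$. In either case, $i$ is resolved with the constant $w=z_{i+1}$.

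**Step 3 – Descent to the First Coordinate.** Suppose that $i\ge1$ is resolved. The vector $\tilde Y=(Y^1,\dots,Y^i)$ satisfies

$$
\tilde Y_t=H^{(i)}_t\tilde Y_{t+p}+g_te_i,\qquad g_t\doteq h_i(t)Y^{i+1}_{t+p}\sim h_i(t)w_{t+p}\phi_t,
$$

where $e_i$ is the last unit vector. We have $g_{t+p}/g_t\to\rho'\doteq\rho(h_i)\rho(w)\le\rho(w)$.

Choose $\theta>\rho(w)$ with $\theta\operatorname{spr}(H^{(i)}_\infty)<1$. Then $\tilde Y=O(w\phi)=O(\theta^{t/p})$, and Lemma B.1 gives

$$
\tilde Y_t/g_t\to z',\qquad z'=\rho'H^{(i)}_\infty z'+e_i.
$$

In particular, $z'\ne0$. Let $z'_{j+1}$ be its first nonzero coordinate, so that $j<i$. If $j\ge1$, row $j$ of the last equation gives $\rho'h_j(\infty)=0$. The matrix $\rho'H^{(i)}_\infty$ is then block lower triangular, and

$$
\rho'\operatorname{spr}(H^{(j)}_\infty)\le\rho'\operatorname{spr}(H^{(i)}_\infty)<1.
$$

This inequality is trivial for $j=0$. Hence $j$ is resolved with $w'_t=z'_{j+1}h_i(t)w_{t+p}$, for which $\rho(w')=\rho'$.

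After finitely many such steps, $0$ is resolved. This proves the lemma. ∎

### B.3 Adjoining the Scalar Growth

**Lemma B.3.** *Let $\Psi$ be the group of positive germs $\psi$ with $\psi_{t+1}/\psi_t\to1$ and $\psi_{t+p}/\psi_t\in\mathbb H$. Some discrete Hardy field contains $\mathbb H$ and $\Psi$.*

*Proof.* Call $x=a\psi$ a *monomial* if $a\in\mathbb H\setminus\{0\}$ and $\psi\in\Psi$. The monomials form a shift-closed multiplicative group.

Every monomial $x$ has a limit in $[-\infty,\infty]$. Indeed, $x$ has an eventual sign and $x_{t+1}/x_t$ has a limit in $[0,\infty]$. If this limit differs from $1$, then $|x_t|$ tends to $0$ or $\infty$. Suppose that it equals $1$. Since $x_{t+p}/x_t\in\mathbb H$, the sequence is eventually monotone on each residue class modulo $p$. The limits on these classes agree because $x_{t+1}/x_t\to1$.

We show by induction on $n$ that a sum of $n$ monomials has an eventual sign. The case $n\le1$ is clear. For $n\ge2$, divide by a term of largest order to obtain $y=1+x^{(2)}+\dots+x^{(n)}$, where each monomial has a finite limit. If $\lim y\ne0$, we are done. Otherwise, $y_t-y_{t+p}$ is a sum of at most $n-1$ monomials and has an eventual sign. The identity

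$$
y_t=\sum_{j\ge0}(y_{t+jp}-y_{t+(j+1)p})
$$

shows that $y$ has the same eventual sign. Fact 3 now applies to the ring of finite sums of monomials. ∎

### B.4 Proof of Lemma 4.3

Fix the step $p$ of the given solution $X$. Dominant solutions over $\mathbb H$ with this step are closed under shifts. They are also closed under Kronecker products, because the eigenvalues of $A_\infty\otimes A'_\infty$ are the pairwise products of those of its factors.

Let $\mathcal R$ be the set of germs $\ell W/W^1$, where $W$ is such a solution and $\ell$ is a row over $\mathbb H$. Given two such germs, their product and sum are obtained from $W\otimes W'$ with the rows $\ell\otimes\ell'$ and $\ell\otimes e_1^\top+e_1^\top\otimes\ell'$. Thus $\mathcal R$ is a shift-closed ring containing $\mathbb H$. By Lemma B.2 and Fact 3, its fraction field $\mathbb H'$ is a discrete Hardy field.

The field $\mathbb H'$ contains all coordinates of $X/X^1$. It also contains

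$$
X^1_t/X^1_{t+p}=(A_tX_{t+p})^1/X^1_{t+p}.
$$

Lemma B.3, applied to $\mathbb H'$, gives a field containing $X^1$ as well. ∎

## C Proofs for the Entropic Criterion

### C.1 Solutions Attached to Recurrent Classes

For a recurrent class $C$ of $P^u$, let $q^{u,C}(s)$ be the probability of entering $C$ from $s$.

**Lemma C.1.** *Let $d$ be tame and $\beta\ne0$. There is a discrete Hardy field $\mathbb H$, containing the entries of every $M^a$, with the following property. For each pair $(u,C)$, there are scalars $\phi^{u,C}_t>0$ and vectors $Z^{u,C}_t\ge0$, with germs in $\mathbb H$, such that*

$$
Z^{u,C}_t=M^u_tZ^{u,C}_{t+1}\quad(t\ge0),\qquad Z^{u,C}_t/\phi^{u,C}_t\to q^{u,C}.
$$

*Moreover, $Z^{u,C}_t$ is positive on $C$.*

*Proof.* Rewards are bounded, so each entry of $M^a_t$ is an entire function evaluated at $d_t\in[0,1]$. It therefore belongs to $\mathbb H_0$. We enlarge this field finitely many times.

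Fix $(u,C)$ and drop the superscripts. Note that $M_t\to P$ and that $M_t$ has the same zero pattern as $P$.

**Step 1 – A Solution on $C$.** Let $z_{t,N}$ be the restriction of $e^{-\beta V^u_{t,N}}$ to $C$. Then $z_{t,N}=M_tz_{t+1,N}$ on $C$. Couple the processes started from $s$ at times $t$ and $t+1$ by using the same sequence of states and rewards. For $t<N$, their returns differ by at most

$$
\bar R\Big(\sum_{j=t}^{N-2}(d_j-d_{j+1})+d_{N-1}\Big)=\bar Rd_t.
$$

Hence, coordinatewise,

$$
e^{-|\beta|\bar Rd_t}z_{t,N}\le z_{t+1,N}\le e^{|\beta|\bar Rd_t}z_{t,N}. \tag{3}
$$

For each $t$, the vectors $z_{t,N}/\|z_{0,N}\|$ are therefore bounded in $N$. A diagonal subsequence converges to vectors $Z_t\ge0$ on $C$. They satisfy $\|Z_0\|=1$, the recursion, and the inequalities (3).

Since $d_t\to0$, every limit point of $Z_t/\|Z_t\|$ is a non-negative fixed vector of $P|_C$ with norm one. By irreducibility, it is $\mathbf 1$. With $\phi_t=\|Z_t\|$, we obtain $Z_t/\phi_t\to\mathbf 1$ and $\phi_{t+1}/\phi_t\to1$. Thus $Z_t>0$ for large $t$, and then for all $t$ by (3).

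**Step 2 – Adjoining Its Coordinates.** Let $p$ be the period of $C$ and $C'$ a cyclic subclass. The restriction $X_t=Z_t|_{C'}$ satisfies $X_t=A_tX_{t+p}$, where $A_t$ is the $C'$ block of $M_t\cdots M_{t+p-1}$. The limit of $A_t$ is stochastic, irreducible and aperiodic. By the Perron–Frobenius theorem and Step 1, $X$ is a dominant solution.

Apply Lemma 4.3 to each cyclic subclass. The enlarged field contains the coordinates of $Z|_C$, and hence their maximum $\phi$.

**Step 3 – Transient States.** Set $Z=0$ on the other recurrent classes. Let $Q_t$ be the transient block of $M_t$, whose limit $Q$ has spectral radius below one. Let $b_t$ be the transient-to-$C$ block of $M_t$ applied to $Z_{t+1}|_C/\phi_{t+1}$. On transient states, the required recursion is

$$
Y_t=Q_tY_{t+1}+\phi_{t+1}b_t.
$$

Lemma B.1 gives a non-negative solution with $Y_t/\phi_t\to(\mathrm{Id}-Q)^{-1}b_\infty$. This limit is the vector of probabilities of absorption in $C$. Finally, $(\phi,Y)$ is a dominant solution with step one for the matrix

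$$
\begin{pmatrix}\phi_t/\phi_{t+1}&0\\ b_t&Q_t\end{pmatrix}.
$$

Lemma 4.3 adjoins $Y$. Repeating these steps for all pairs $(u,C)$ completes the proof. ∎

### C.2 Evaluation and Improvement

*Proof of Lemma 4.4.*

**Step 1 – Choosing the Normalization.** Put $\lambda^{u,C}_t=-\beta^{-1}\log\phi^{u,C}_t$. On the closed set $C$, the vectors $y_t=-\beta^{-1}\log Z^{u,C}_t$ satisfy $y_t=\mathcal T^u_ty_{t+1}$ and $\|y_t-\lambda^{u,C}_t\|\to0$. Non-expansiveness gives

$$
V^u_{t,N}(s)+\lambda^{u,C}_N\longrightarrow y_t(s)\in\mathbb R\qquad(s\in C,\ N\to\infty). \tag{4}
$$

The finitely many germs $\phi^{u,C}$ belong to one ordered field. We can therefore choose a pair $(u_0,C_0)$ whose sequence $\lambda\doteq\lambda^{u_0,C_0}$ is eventually smallest. Write $\phi=\phi^{u_0,C_0}$. Each difference

$$
\lambda^{u,C}_t-\lambda_t=-\beta^{-1}\log(\phi^{u,C}_t/\phi_t)
$$

has a limit in $[0,\infty]$. Let $\mathcal U$ consist of the rules for which this limit is finite on every recurrent class.

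If $d$ is summable, values are bounded. By (4), all $\lambda^{u,C}$ are then bounded, so every rule belongs to $\mathcal U$.

If the MDP is weakly communicating, use $u_0$ on $C_0$. Elsewhere, choose an action that has positive probability of reducing the graph distance to $C_0$. The resulting rule $u$ has $C_0$ as its only recurrent class, and its values on $C_0$ equal those of $u_0$. By (4), $\lambda^{u,C_0}-\lambda$ has a finite limit, so $u\in\mathcal U$.

**Step 2 – Evaluation.** For $u\in\mathcal U$, put

$$
c_C=\lim_t\phi_t/\phi^{u,C}_t\in(0,\infty),\qquad Z^u=\sum_Cc_CZ^{u,C}.
$$

Then $Z^u_t=M^u_tZ^u_{t+1}$ and $Z^u_t/\phi_t\to\sum_Cq^{u,C}=\mathbf 1$. The vectors $Z^u_t$ are positive for large $t$, and hence for all $t$ by the recursion.

Set $v^u_t=-\beta^{-1}\log Z^u_t$. Then $v^u_t=\mathcal T^u_tv^u_{t+1}$, and

$$
\|V^u_{t,N}+\lambda_N-v^u_t\|\le\|\lambda_N-v^u_N\|\to0.
$$

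This proves (a). The advantage of $(s,a)$ has the same sign as $-\beta\,(M^a_tZ^u_{t+1}-Z^u_t)(s)$, which belongs to $\mathbb H$. This proves (b).

**Step 3 – Improvement.** Under the hypothesis of (c), there is $t_1$ such that $\mathcal T^{u'}_tv^u_{t+1}\ge v^u_t$ for all $t\ge t_1$, with strict inequality at $s$. By monotonicity,

$$
\mathcal T^{u'}_t\cdots\mathcal T^{u'}_{N-1}v^u_N\ge\mathcal T^{u'}_tv^u_{t+1}\qquad(N>t\ge t_1).
$$

The left side differs from $V^{u'}_{t,N}+\lambda_N$ by at most $\|v^u_N-\lambda_N\|$. Therefore

$$
\liminf_N\,(V^{u'}_{t,N}+\lambda_N)\ge\mathcal T^{u'}_tv^u_{t+1}. \tag{5}
$$

If $\lambda^{u',C}-\lambda$ tended to infinity for a recurrent class $C$ of $u'$, then (4) would make the left side of (5) equal to $-\infty$ on $C$. Hence $u'\in\mathcal U$. By (a), the left side of (5) is $v^{u'}_t$, which proves (c). ∎

### C.3 Exact Optimality of a Stationary Tail

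*Proof of Theorem 4.5.* By Lemma 4.4(c), each improvement makes $\sum_sv^u_t(s)$ strictly larger for all large $t$. No rule can therefore appear twice, and the loop terminates. By part (b), all advantages of $u^*$ are eventually non-positive. Thus $T_0$ exists, and

$$
v^{u^*}_t=\mathcal T^{u^*}_tv^{u^*}_{t+1}=\mathcal T^*_tv^{u^*}_{t+1}\qquad(t\ge T_0).
$$

Extend the algorithm's sequence by $w_t=v^{u^*}_t$ for $t\ge T$. For every $t$, we then have $w_t=\mathcal T^*_tw_{t+1}=\mathcal T^{\hat\pi_t}_tw_{t+1}$. By non-expansiveness, both $V^*_{t,N}+\lambda_N$ and $V^{\hat\pi}_{t,N}+\lambda_N$ lie within $\|w_N-\lambda_N\|$ of $w_t$. Consequently,

$$
\|V^*_{t,N}-V^{\hat\pi}_{t,N}\|\le2\|w_N-\lambda_N\|\to0.
$$

If $d$ is summable, truncation at $N$ changes the value of any policy by at most $\bar RD_N$. This gives the last assertion. ∎

### C.4 Limits of Exact Switching

*Proof of Proposition 4.6(a).* Modify the MDP of Section 2 so that accepting pays $0$. One absorbing state pays $1$ per step, and the other pays independent fair signs $\pm1$. Put

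$$
\Pi_t=\prod_{j>t}\cosh(\beta d_j).
$$

Since $\sum d_j^2<\infty$, the numbers $\Pi_t$ are finite and decrease strictly to $1$. Since $\sum d_j=\infty$, the favorable state's contribution to $\mathbb Ee^{-\beta G_{0,N}}$ vanishes as $N\to\infty$. For a policy with acceptance time $\sigma$, bounded convergence gives

$$
\lim_N\mathbb Ee^{-\beta G_{0,N}}=\mathbb P(\sigma=\infty)+\tfrac12\mathbb E[\Pi_\sigma;\sigma<\infty]>\tfrac12.
$$

Accepting at a late deterministic time brings this limit arbitrarily close to $\frac12$. Every policy therefore has positive loss. ∎

For the remaining claims we use a *delayed offer*. The agent starts in a lobby that pays $0$ and leads to the offer state with probability $\frac12$ at each step. Accepting has the same effect as in Section 2, and declining leads to an absorbing state that pays $0$. The offer arrives at each time $t\ge1$ with positive probability.

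*Proof of Proposition 4.6(b).* Write $x=1+t$ and $\vartheta=\log x$, and let

$$
d_t=x^{-2}\big(1+\tfrac12\sin\vartheta\big)=\int_0^\infty e^{-xy}\,y\Big(1+\tfrac12\operatorname{Im}\frac{y^{-\mathrm i}}{\Gamma(2-\mathrm i)}\Big)dy.
$$

The integrand is positive because $|\Gamma(2-\mathrm i)|^2=2\pi/\sinh\pi>\frac14$. The substitution $\gamma=e^{-y}$ gives the required mixture. Comparison of the tail sum with an integral yields

$$
D_{t+1}=x^{-1}\big(1+\tfrac14(\sin\vartheta+\cos\vartheta)\big)+O(x^{-2}).
$$

Take $\varepsilon=\beta/2$. By (2), the value of accepting at time $t$ is

$$
\frac{\beta}{2x^2}\Big[1+\tfrac12\sin\vartheta-\big(1+\tfrac14(\sin\vartheta+\cos\vartheta)\big)^2+o(1)\Big].
$$

The main term in the bracket equals $-9/16$ at $\vartheta=0$ and $7/16$ at $\vartheta=\pi$. Modulo $2\pi$, both points are limit points of $\log(1+t)$. Each answer is therefore uniquely optimal at infinitely many times.

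A $T$-switching policy is still in the lobby at time $T$ with positive probability. It then commits to one answer for all later arrival times, so it is strictly suboptimal. ∎

*Proof of Remark 5.3.* Use the delayed offer with $d_t=(1+t)^{-2}$. From initial stock $c$, the gain in expected utility from accepting at time $t$ is

$$
\tfrac12\sum_\pm f(c+\varepsilon d_t\pm D_{t+1})-f(c)=t^{-2}f'(c)\big(\varepsilon-\tfrac12a_f(c)\big)+o(t^{-2}).
$$

Choose $2\varepsilon$ strictly between $a_f(c_1)$ and $a_f(c_2)$. The two stocks then require opposite answers at all large times. ∎

## D Proofs for OCE Objectives

Let $\mathcal F_T$ be the history up to and including $S_T$. Every tail return $G_{T,\infty}$ lies in $J_T=[R_{\min}D_T,R_{\max}D_T]$. Let $L$ be a Lipschitz constant of $f$ on $I$.

### D.1 Comparison with Entropic Risk

**Lemma D.1.** *Let $f$ be smooth, let $x+J_T\subset I$, and let $W,W'$ take values in $J_T$. Suppose that $\theta$ and the values of $a_f$ on $x+J_T$ lie in $[\theta_-,\theta_+]$, and that $\operatorname{Entr}_\theta(W)\le\operatorname{Entr}_\theta(W')$. With $y=\operatorname{Entr}_{\theta_-}(W)$ and $y'=\operatorname{Entr}_{\theta_+}(W')$,*

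$$
\mathbb Ef(x+W)\le f(x+y),\qquad \mathbb Ef(x+W')\ge f(x+y'),\qquad y-y'\le\frac{(\theta_+-\theta_-)\Delta_R^2D_T^2}{8}.
$$

*Proof.* Let $f_\zeta(r)=(1-e^{-\zeta r})/\zeta$, with $f_0(r)=r$. The derivative of $f\circ f_\zeta^{-1}$ at $f_\zeta(r)$ is $f'(r)e^{\zeta r}$. On $x+J_T$, this is non-increasing for $\zeta=\theta_-$ and non-decreasing for $\zeta=\theta_+$. Jensen's inequality gives the first two claims.

Let $\mu(\zeta)$ be the mean of $W$ under the law tilted by $e^{-\zeta W}$. Then $-\mu'(\zeta)$ is a variance, so it lies in $[0,\Delta_R^2D_T^2/4]$. Since $\operatorname{Entr}_\zeta(W)=\int_0^1\mu(r\zeta)\,dr$,

$$
-\frac{\Delta_R^2D_T^2}{8}\le\frac{\partial}{\partial\zeta}\operatorname{Entr}_\zeta(W)\le0. \tag{6}
$$

Apply (6) to $W$ on $[\theta_-,\theta]$ and to $W'$ on $[\theta,\theta_+]$ to obtain the third claim. ∎

*Proof of Proposition 5.1.* Fix a policy $\pi$, and let $\pi'$ follow $\pi$ before time $T$ and $u$ afterward. Apply Lemma D.1 conditionally on $\mathcal F_T$ to their tail returns, with $x=c+G_{0,T}$ and $|c|\le\bar G$. The resulting random variables $y,y'\in J_T$ do not depend on $c$. Taking expectations and optimizing over $c$ gives

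$$
\operatorname{OCE}_f(G^\pi_{0,\infty})\le\operatorname{OCE}_f(G_{0,T}+y),\qquad
\operatorname{OCE}_f(G^{\pi'}_{0,\infty})\ge\operatorname{OCE}_f(G_{0,T}+y').
$$

The OCE is monotone and commutes with adding constants, so the bound on $y-y'$ finishes the proof. ∎

### D.2 Guaranteed Tail Returns

At a kink of $f$, the tail must protect a return level. The next lemma shows that decision rules do this as well as arbitrary policies, to first order.

**Lemma D.2.** *Let $d$ be tame and summable. There is a function $m:\mathcal S\to\mathbb R$ such that, for every $s$ and $\eta>0$, the process started from $s$ at time $T$ has the following properties.*

*(a) Under some fixed decision rule, $\mathbb P\big(G_{T,\infty}\ge(m(s)-\eta)D_T\big)\to1$ as $T\to\infty$.*

*(b) There are $\delta>0$ and $T_1$ such that $\mathbb P^\pi\big(G_{T,\infty}\le(m(s)+\eta)D_T\big)\ge\delta$ for all policies $\pi$ and all $T\ge T_1$.*

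*Proof.* By tameness, $\rho=\lim d_{t+1}/d_t$ exists in $[0,1]$.

**Case 1 – $\rho<1$.** The weights $(d_{T+j}/D_T)_{j\ge0}$ converge in $\ell^1$ to $((1-\rho)\rho^j)_{j\ge0}$. Thus $G_{T,\infty}/D_T$ differs by a uniform $o(1)$ from

$$
\tilde G=(1-\rho)\sum_{j\ge0}\rho^jR_{T+j+1}.
$$

Let $m$ be the solution of the contraction equation

$$
m(s)=\max_a\ \operatorname{ess\,inf}\big[(1-\rho)R+\rho m(S')\mid s,a\big].
$$

A maximizing rule guarantees $\tilde G\ge m(s)$, which proves (a).

For every state $s'$ and action, the event $(1-\rho)R+\rho m(S')\le m(s')+(1-\rho)\eta/3$ has probability at least some $\delta_0>0$. Under any policy, it occurs at each of the first $n$ steps with probability at least $\delta_0^n$. In that case, $\tilde G\le m(s)+\eta/3+2\bar R\rho^n$. A large fixed $n$ gives (b).

**Case 2 – $\rho=1$.** Now $d_T/D_T\to0$. Let $g(u,C)$ be the long-run mean reward of a recurrent class, and define

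$$
m(s)=\max_u\min\{g(u,C):C\text{ is reachable from }s\text{ under }u\}.
$$

Under a maximizing rule, the average of the first $n$ rewards converges almost surely to a limit of at least $m(s)$. Summation by parts writes $G_{T,\infty}/D_T$ as a convex combination of these averages, with weights $n(d_{T+n-1}-d_{T+n})/D_T$. Each fixed weight tends to zero, which proves (a).

For (b), fix $s$. List the pairs $(u_i,C_i)$ with $g(u_i,C_i)>m(s)$, and let $E=\bigcup_iC_i$. Give each state of $E$ the action of the first pair whose class contains it. Under this assignment, $E$ is closed. If $C\subset E$ is a recurrent class, take the least $i$ with $C\cap C_i\ne\emptyset$. The assignment agrees with $u_i$ on this intersection, which is therefore closed under both. Hence $C=C_i$, and its mean reward exceeds $m(s)$.

In a finite MDP, the maximal probability of reaching a set is attained by a decision rule (Puterman, 1994, Chapter 7). Suppose that this probability were one for $E$, starting from $s$. Combining that rule with our assignment on $E$ would make every reachable recurrent class have mean reward above $m(s)$, contrary to the definition of $m$. Every policy therefore avoids $E$ forever with probability at least some $2\delta>0$.

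Consider an auxiliary MDP in which the states of $E$ are absorbing and pay $m(s)$. Every recurrent class of every rule then has mean reward at most $m(s)$. Its optimal $\gamma$-discounted expected value $h$ is attained by one of finitely many rules. Hence $(1-\gamma)h\le m(s)+\eta/2$ for some $\gamma$ close to one. The Bellman inequality gives

$$
\mathbb E[R+h(S')-h(s')\mid s',a]\le m(s)+\eta/2\qquad(s'\notin E,\ a\in\mathcal A).
$$

Return to the original MDP. Let $\xi_j$ be $R_{j+1}+h(S_{j+1})-h(S_j)$ minus its conditional mean given the history and current action. Summation by parts gives $\sum_{j\ge T}d_j(h(S_{j+1})-h(S_j))=O(d_T)$. On the event that $E$ is never visited,

$$
G_{T,\infty}\le(m(s)+\eta/2)D_T+O(d_T)+\sum_{j\ge T}d_j\xi_j.
$$

The $\xi_j$ are bounded martingale differences. The last sum therefore has mean zero and variance $O(d_TD_T)=o(D_T^2)$, uniformly over policies. Chebyshev's inequality proves (b). ∎

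### D.3 Performance Bound for OCE Objectives

*Proof of Theorem 5.2.*

**Step 1 – Reduction to a Conditional Loss.** The functions

$$
U_t(s,x)=\sup_\pi\mathbb E^\pi[f(x+G_{t,\infty})\mid S_t=s]
$$

are locally uniform limits of finite-horizon values. They are therefore continuous in $x$ and satisfy the Bellman equation. Since $U_N(s,x)-f(x)=O(D_N)$ on bounded sets, a greedy policy attains $U_0$. Maximizing over $|c|\le\bar G$ gives an optimal pair $(c,\pi^*)$ for the OCE.

Work under $\pi^*$, and put $X_T=c+G_{0,T}$ and $X=c+G_{0,\infty}$. Define

$$
\ell_T\doteq\big(\mathbb E[f(X)\mid\mathcal F_T]-F_T(S_T,X_T)\big)^+.
$$

Following $\pi^*$ before time $T$ and then a rule attaining $F_T$ shows that $\mathcal L_f(T)\le\mathbb E\ell_T$. Both terms in $\ell_T$ are averages of $f$ over $X_T+J_T$, so $\ell_T\le L\Delta_RD_T$.

**Step 2 – Smooth Utilities.** Fix $\eta>0$. Apply Theorem 4.5 to the finitely many positive multiples of $\eta$ that are at most $\max_Ia_f+\eta$. For large $T$, each of these coefficients has an entropic-optimal decision rule from time $T$.

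By uniform continuity, for large $T$ the values of $a_f$ on $X_T+J_T$ lie in $[\theta_-,\theta_-+\eta]$, where $\theta_-\ge0$ is their minimum. This interval contains one of the chosen coefficients. Lemma D.1 gives

$$
\ell_T\le L\eta\Delta_R^2D_T^2/8
$$

for all $T$ beyond a deterministic threshold. Since $\eta$ is arbitrary, (a) follows.

**Step 3 – Points of Differentiability.** For (b), dominated convergence reduces the claim to showing that $\ell_T/D_T\to0$ almost surely.

Consider a path on which $f$ is differentiable at the realized value $x$ of $X$. The interval $X_T+J_T$ contains $x$ and has length $\Delta_RD_T$. Uniformly on this interval,

$$
f(y)=f(x)+f'(x)(y-x)+o(D_T).
$$

Let $W$ have the conditional law of the tail return under $\pi^*$. Let $W'$ be the tail return from $S_T$ under the rule of Theorem 4.5 with $\beta=1$. For large $T$, optimality of that rule and (6) give

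$$
\mathbb EW'\ge\operatorname{Entr}_1(W')\ge\operatorname{Entr}_1(W)\ge\mathbb EW-\Delta_R^2D_T^2/8.
$$

Since $f'(x)\ge0$, we obtain $\ell_T=o(D_T)$ on this path.

**Step 4 – Kinks.** A concave function has at most countably many points of non-differentiability, so it suffices to treat one such point $x$. By Lévy's zero–one law, $\mathbb P(X=x\mid\mathcal F_T)\to1$ almost surely on $\{X=x\}$. On such a path,

$$
\mathbb E[f(X)\mid\mathcal F_T]=f(x)+o(D_T).
$$

Fix $\eta>0$. By Lemma D.2(b), for large $T$ the conditional probabilities of $\{X=x\}$ and $\{G_{T,\infty}\le(m(S_T)+\eta)D_T\}$ sum to more than one. The events therefore intersect, which implies

$$
x\le X_T+(m(S_T)+\eta)D_T.
$$

By Lemma D.2(a), some rule started from $S_T$ then yields a total outcome of at least $x-2\eta D_T$ with probability $1-o(1)$. Both uses of the lemma are uniform in $S_T$, because $\mathcal S$ is finite. Monotonicity and Lipschitz continuity of $f$ give

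$$
F_T(S_T,X_T)\ge f(x)-2L\eta D_T-o(D_T).
$$

Hence $\limsup_T\ell_T/D_T\le2L\eta$. Letting $\eta\downarrow0$ proves (b). ∎
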